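# Deterministic Ridge Leverage Score Balancing and $1/\epsilon$ Column Counts for Prescribed Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Column selection is usually analyzed through a spectral bound. For a matrix whose ridge leverage scores sum to at most $D$, where $D\ge1$, such a bound costs $O(D/\epsilon^2)$ weighted columns. We show that any $T$ quadratic forms specified in advance are preserved, with the same additive-multiplicative error, by
$$O\Big(\tfrac{D}{\epsilon}\sqrt{\log(e+\epsilon T/D)}\Big)$$
weighted columns. The algorithm is deterministic, takes polynomial time, and needs no decay of the scores. A randomized version keeps $O(D/\epsilon)$ columns and preserves each fixed form with probability $0.99$ without seeing it. In the unregularized case we determine the worst-case number of columns, up to absolute constants, for every rank, every $T$ and every $\epsilon<\frac12$.

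The upper bounds extend to prescribed ridge regression objectives, fitted values and projection costs. We also round any fractional selection of mass $m$ from a rank-$r$ matrix to an unweighted subset that is no worse on $T$ given ridge objectives, using $O(r\sqrt{\log(e+T/r)}\log(e+m/r))$ additional columns. Lastly, we show that every connected weighted graph on $n$ vertices has a reweighted subgraph with $O(n/\epsilon)$ edges that preserves all effective resistances within $1\pm\epsilon$. This is optimal for $\epsilon\ge1/n$.

## 1 Introduction

Let $\mathbf A\in\mathbb R^{n\times d}$ be a sample-by-feature matrix with columns $\mathbf a_j$. Fix $\lambda\ge0$ and set $\mathbf G=\mathbf A\mathbf A^T+\lambda\mathbf I$. The ridge leverage score of column $j$ is
$$\tau_j=\mathbf a_j^T\mathbf G^+\mathbf a_j$$
(Alaoui and Mahoney, 2015; Cohen et al., 2017). We write $D=D_\lambda=\max\{1,\sum_j\tau_j\}$. A column subset $\mathbf C$, possibly rescaled, is *$\epsilon$-accurate at* $\mathbf z$ if
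$$|\mathbf z^T(\mathbf C\mathbf C^T-\mathbf A\mathbf A^T)\mathbf z|\le\epsilon\,\mathbf z^T\mathbf G\mathbf z.\tag{1}$$

McCurdy (2018) proposed deterministic ridge leverage score (DRLS) sampling, which discards the lowest-scoring columns as long as their scores total less than $\epsilon$. The result is unweighted and satisfies Eqn. 1 for all $\mathbf z$. If the sorted scores decay as a sufficiently fast power law, DRLS keeps fewer columns than the bound for random sampling. If the scores are flat, it keeps nearly everything. This raises the question of whether deterministic selection has an advantage that survives on arbitrary matrices.

When Eqn. 1 is required for all $\mathbf z$, the advantage is limited. Deterministic methods use $O(D/\epsilon^2)$ weighted columns (Batson et al., 2012; Cohen et al., 2016), which saves a logarithm over random sampling. A data analysis, however, usually consults finitely many numbers, such as fitted values, objectives for a list of outcomes, or costs of candidate clusterings. Independent sampling needs order $D/\epsilon^2$ columns even to be accurate at each fixed $\mathbf z$ with good probability. For example, if $\mathbf A$ has many copies of each of $D$ orthogonal columns and $\lambda=0$, the total weight of some group has relative fluctuation of order $\sqrt{D/m}$ in a sample of size $m$.

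For graph Laplacians, better rates are known. Andoni et al. (2016) introduced sketches that answer each fixed query with good probability. Chu et al. (2018) obtained such sketches as subgraphs with $n\,\mathrm{polylog}(n)/\epsilon$ edges, and used them to prove a conjecture of Dinitz et al. (2015) on preserving effective resistances. Lau et al. (2024) reduced the resistance bound to $O(n\log^{3.5}n/\epsilon)$ for unweighted graphs. These constructions, and that of Jambulapati et al. (2025), rely on graph decompositions.

### 1.1 Contributions

We show that the $1/\epsilon$ rate holds for every matrix, with no logarithm of the dimension. Our algorithm protects the columns with large ridge leverage scores, as DRLS does. It moves weight among the other columns in directions selected by their squared cross leverage scores. Table 1 lists the consequences.

**Table 1.** Column counts. Here $r$ is the rank and $L=\sqrt{\log(e+T/r)}$.

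| Guarantee | Earlier bound | This paper |
|---|---|---|
| $T$ prescribed forms | $\min\{T,O(D/\epsilon^2)\}$ | $O(\frac D\epsilon\sqrt{\log(e+\epsilon T/D)})$, Theorem 1 |
| Each fixed form, with probability $0.99$ | $O(D/\epsilon^2)$; $n\,\mathrm{polylog}(n)/\epsilon$ for graphs | $O(D/\epsilon)$, Theorem 2 |
| Each fixed rank-$k$ projection cost, with probability $0.99$ | $O(k/\epsilon^2)$ (Cohen et al., 2015) | $O(k/\epsilon)$, Theorem 4 |
| Budget sufficient for $(1+\epsilon)$ unweighted rounding of $T$ objectives | $O(r/\epsilon^2)$ (Allen-Zhu et al., 2021) | $O(\frac{rL}\epsilon\log\frac L\epsilon)$, Theorem 6 |
| All effective resistances | $O(n\log^{3.5}n/\epsilon)$, unweighted graphs | $O(n/\epsilon)$, weighted graphs, Theorem 7 |

Theorem 3 shows that the dependence on $T$ is necessary. Theorem 5 removes it when the queries are the pairwise differences of $O(D)$ vectors. That step uses a lemma on finite metric spaces (Lemma 3).

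Several ingredients come from earlier work.

- The walk in Lemma 1 combines the barrier of Batson et al. (2012), its trace-weighted form in Cohen et al. (2016), and the matrix partial colorings of Reis and Rothvoss (2020) and Lau et al. (2024). Its treatment of queries follows Lovett and Meka (2015) and Levy et al. (2017).
- Removing the top eigenspace of a Gram matrix of matrices, as in Lemma 2, is a device of Bansal et al. (2023).
- Balancing outer products or kernel features to obtain a $1/m$ rate appears in Karnin and Liberty (2019) and Dwivedi and Mackey (2022). For equal scores, those methods give the tail bound of Theorem 2 up to logarithms. We need it together with a logarithm-free spectral bound in order to pass to inverses.

Related results include $O(D/\epsilon)$ row coresets for a near-optimal ridge minimizer (Kacham and Woodruff, 2020), unbiased spectral sparsifiers (Ercan, 2026), and sparsifiers with exact linear constraints (Friedland, 2026).

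### 1.2 Notation

For weights $w_j\ge0$, the matrix $\mathbf C$ has the columns $\sqrt{w_j}\,\mathbf a_j$ with $w_j>0$. We write
$$\boldsymbol\Delta=\mathbf C\mathbf C^T-\mathbf A\mathbf A^T,\qquad\widetilde{\mathbf G}=\mathbf G+\boldsymbol\Delta,\qquad\mathbf E=\mathbf G^{+/2}\boldsymbol\Delta\mathbf G^{+/2},$$
where $\mathbf G^{+/2}$ is the square root of the pseudoinverse. Thus $\boldsymbol\Delta=\mathbf G^{1/2}\mathbf E\mathbf G^{1/2}$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ the Euclidean or Frobenius inner product, and $\|\mathbf z\|_{\mathbf M}^2=\mathbf z^T\mathbf M\mathbf z$. A *query* is a matrix $\mathbf Z\in\mathbb R^{n\times n}$, and its size is
$$|\mathbf Z|_{\mathbf G}=\|\mathbf G^{1/2}\mathbf Z\mathbf G^{1/2}\|_F.$$
In particular, $|\mathbf z\mathbf z^T|_{\mathbf G}=\mathbf z^T\mathbf G\mathbf z$.

All implicit constants are absolute, and $\kappa$ denotes a sufficiently large absolute constant. Polynomial time means polynomially many exact real operations, including elementary functions and eigendecompositions.

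## 2 Ridge Leverage Score Balancing

### 2.1 The Algorithm

**Algorithm 1.** The inputs are $\mathbf A$, $\lambda$, a budget $m$, and the queries.

1. Compute $\mathbf v_j=\mathbf G^{+/2}\mathbf a_j$ and $\tau_j=\|\mathbf v_j\|^2$. Set every $w_j=1$.
2. Let $N$ be the number of positive weights. If $N\le m$, return $\mathbf C$.
3. Protect each column with $w_j\tau_j>20D/N$.
4. On the unprotected columns, form the matrix with entries $w_iw_j\langle\mathbf v_i,\mathbf v_j\rangle^2$. Find its eigenvectors with eigenvalue above $(20D/N)^2$.
5. Let $H\subseteq\mathbb R^N$ consist of the vectors $\mathbf s$ that vanish on the protected columns, are orthogonal to these eigenvectors, and satisfy $\sum_js_jw_j\tau_j=0$.
6. Use the walk of Lemma 1 to find $\mathbf s\in H\cap[-1,1]^N$ with at least $N/20$ entries equal to $\pm1$. Negate $\mathbf s$ if necessary so that at least $N/40$ entries equal $-1$.
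7. Replace $w_j$ by $w_j(1+s_j)$ and return to Step 2.

The queries enter only in Step 6. The randomized version of that step does not use them.

## 3 Approximation Guarantees

### 3.1 Bounds for Weighted Subsets

**Theorem 1.** *Prescribed Queries: Let $\mathbf Z_1,\dots,\mathbf Z_T$ be given and let $m\ge\kappa D$. In deterministic polynomial time, Algorithm 1 selects at most $m$ weighted columns such that*
$$\|\mathbf E\|=O\big(\sqrt{D/m}\big),\tag{2}$$
$$|\langle\mathbf Z_t,\boldsymbol\Delta\rangle|\le O\Big(\frac Dm\sqrt{\log(e+T/m)}\Big)\,|\mathbf Z_t|_{\mathbf G}\quad\text{for all }t.\tag{3}$$
*One further equation $\langle\mathbf Z_0,\boldsymbol\Delta\rangle=0$ can be imposed exactly.*

For $0<\epsilon<1$, the factor in Eqn. 3 is at most $\epsilon$ once $m\ge\kappa\frac D\epsilon\sqrt{\log(e+\epsilon T/D)}$.

**Theorem 2.** *Unknown Queries: Let $m\ge\kappa D$. The randomized version of Algorithm 1 always returns at most $m$ weighted columns satisfying Eqn. 2. For every fixed $\mathbf Z$ and every $\theta>0$,*
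$$\Pr\Big[|\langle\mathbf Z,\boldsymbol\Delta\rangle|>\kappa\theta\,\frac Dm\,|\mathbf Z|_{\mathbf G}\Big]\le2e^{-\theta^2}.$$
*One further equation can again be imposed exactly.*

**Theorem 3.** *Optimal Column Count: Let $r,T\ge1$ be integers, let $0<\epsilon<\frac12$, and let $\lambda=0$. In the worst case over matrices of rank at most $r$ and lists of $T$ vectors, the least number of weighted columns that is $\epsilon$-accurate at every listed vector is*
$$\Theta\Big(\min\Big\{T,\ \frac r\epsilon\sqrt{\log\big(e+\tfrac{\epsilon T}r\big)},\ \frac r{\epsilon^2},\ r^2\Big\}\Big).\tag{4}$$
*The worst-case size of a random subset that is $\epsilon$-accurate at each fixed vector with probability $0.99$ is $\Theta(\min\{r/\epsilon,r^2\})$. Both lower bounds also hold for every fixed $\lambda>0$.*

For $r\ge\epsilon^{-2}$, Eqn. 4 has three regimes. Up to about $r/\epsilon$ queries, each query costs a column. After that, the count grows as the square root of a logarithm. The price of a full spectral bound is reached only when $\log(\epsilon T/r)$ is of order $\epsilon^{-2}$.

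The square of the error in Eqn. 2 is $O(D/m)$. For this reason the $1/\epsilon$ rate survives matrix inversion. For $\lambda>0$, define the ridge objective
$$J_{\mathbf A}(\mathbf y)=\min_{\mathbf x}\big(\|\mathbf y-\mathbf A\mathbf x\|^2+\lambda\|\mathbf x\|^2\big),$$
and let $\hat{\mathbf y}_{\mathbf A}$ be the fitted vector. Define $J_{\mathbf C}$ and $\hat{\mathbf y}_{\mathbf C}$ with the same $\lambda$.

**Theorem 4.** *Ridge Regression and Projection Costs: Let $0<\epsilon<1$. Either of the following can be achieved in deterministic polynomial time with $O(\frac D\epsilon\sqrt{\log(e+\epsilon T/D)})$ weighted columns.*

*(a) For $\lambda>0$ and each of $T$ given pairs of vectors $(\mathbf c,\mathbf y)$,*
$$|J_{\mathbf C}(\mathbf y)-J_{\mathbf A}(\mathbf y)|\le\epsilon J_{\mathbf A}(\mathbf y),\qquad|\mathbf c^T(\hat{\mathbf y}_{\mathbf C}-\hat{\mathbf y}_{\mathbf A})|\le\epsilon\|\mathbf c\|\sqrt{J_{\mathbf A}(\mathbf y)}.$$

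*(b) Let $\mathbf A_k$ be a best rank-$k$ approximation and let $\lambda=\|\mathbf A-\mathbf A_k\|_F^2/k$, so that $D\le2k$. For each of $T$ given rank-$k$ orthogonal projections $\mathbf X$,*
$$\big|\,\|\mathbf C-\mathbf X\mathbf C\|_F^2-\|\mathbf A-\mathbf X\mathbf A\|_F^2\,\big|\le\epsilon\|\mathbf A-\mathbf X\mathbf A\|_F^2.$$

*With $O(D/\epsilon)$ columns, the randomized version gives the same conclusion with probability $0.99$ for each fixed, unseen pair or projection.*

Part (a) concerns objectives and individual fitted values. It is not a bound on statistical risk.

**Theorem 5.** *All Pairwise Contrasts: Let $\mathbf y_1,\dots,\mathbf y_q\in\mathbb R^n$ and $0<\epsilon<1$. In deterministic polynomial time one can select $O((D+q)/\epsilon)$ weighted columns such that $\widetilde{\mathbf G}$ has the same range as $\mathbf G$ and, for all $a,b$,*
$$(1-\epsilon)\|\mathbf y_a-\mathbf y_b\|^2_{\mathbf G^+}\le\|\mathbf y_a-\mathbf y_b\|^2_{\widetilde{\mathbf G}^+}\le(1+\epsilon)\|\mathbf y_a-\mathbf y_b\|^2_{\mathbf G^+}.$$

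The error is relative for every pair, however close the two vectors are.

### 3.2 Bounds for Unweighted Subsets

A small unweighted subset cannot imitate a matrix made of many identical columns. A meaningful benchmark is instead any other selection of the same size, including a fractional one. For $\mathbf x\in[0,1]^d$, write $\mathbf K_{\mathbf x}=\sum_jx_j\mathbf a_j\mathbf a_j^T$. For a set $S$, write $\mathbf K_S=\sum_{j\in S}\mathbf a_j\mathbf a_j^T$. Ridge regression with the coefficients outside $S$ forced to zero has objective $\lambda\mathbf y^T(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf y$.

**Theorem 6.** *Unweighted Rounding: Let $\mathbf x\in[0,1]^d$ have $\sum_jx_j\le m$. Let $0\le\mu\le\lambda$, with $\mathbf K_{\mathbf x}+\lambda\mathbf I$ invertible. Given $\mathbf y_1,\dots,\mathbf y_T$, put $L=\sqrt{\log(e+T/D_\mu)}$. In deterministic polynomial time one can find a set $S$ with*
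$$|S|\le m+O\big(D_\mu L\log(e+m/D_\mu)\big)$$
*such that, for all $t$,*
$$\mathbf y_t^T\big(\mathbf K_S+(\lambda+\mu)\mathbf I\big)^{-1}\mathbf y_t\le\mathbf y_t^T(\mathbf K_{\mathbf x}+\lambda\mathbf I)^{-1}\mathbf y_t.\tag{5}$$
*Suppose $\mu=0$, so that $D_\mu$ is the rank $r\ge1$. If $0<\epsilon\le\frac12$ and $m\ge\kappa\frac{rL}\epsilon\log\frac L\epsilon$, one can instead require $|S|\le m$, at the cost of a factor $1+\epsilon$ in Eqn. 5.*

With $\mu=0$, Eqn. 5 loses nothing in any objective. With $\mu=\epsilon\lambda$, it loses at most a factor $1+\epsilon$ at the original $\lambda$, and $D_\mu\le D_\lambda/\epsilon$.

The largest right-hand side in Eqn. 5 is convex in $\mathbf x$. Rounding its minimizer therefore approximates the best $m$ features for the worst of $T$ outcomes. At $\lambda=0$ this is G-optimal experimental design, without repetitions and with arbitrary prediction targets. Budgets of order $r/\epsilon$ were known for the determinant and average-variance criteria (see Lau and Zhou, 2021). Our budget improves on $r/\epsilon^2$ when $L\log(L/\epsilon)\ll1/\epsilon$. We do not know whether the factor $\log(e+m/D_\mu)$ is necessary.

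## 4 Graph Illustration

Let the columns of $\mathbf A$ be the signed incidence vectors of the edges of a graph, multiplied by the square roots of the edge weights. With $\lambda=0$, the matrix $\mathbf G$ is the Laplacian and a weighted column subset is a reweighted subgraph. The effective resistance between vertices $a$ and $b$ is $\|\mathbf e_a-\mathbf e_b\|^2_{\mathbf G^+}$.

**Theorem 7.** *Resistance Sparsifiers: Let $0<\epsilon<1$. Every connected graph on $n$ vertices with positive edge weights has a reweighted subgraph with $O(n/\epsilon)$ edges that preserves every effective resistance within $1\pm\epsilon$. It can be found in deterministic polynomial time. For the complete graph, every such subgraph has at least $\frac n2\min\{n-1,\frac1{4\epsilon}\}$ edges.*

The lower bound has a short proof, which we include for completeness without claiming priority.

## References

- A. El Alaoui and M. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NIPS*.
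- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.*
- A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff and Q. Zhang (2016). On sketching quadratic forms. *ITCS*.
- B. Awerbuch and D. Peleg (1990). Sparse partitions. *FOCS*.
- N. Bansal, H. Jiang and R. Meka (2023). Resolving matrix Spencer conjecture up to poly-logarithmic rank. *STOC*.
- J. Batson, D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*.
- M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*.
- M. Cohen, J. Nelson and D. Woodruff (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.
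- M. Cohen, C. Musco and C. Musco (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.
- M. Dinitz, R. Krauthgamer and T. Wagner (2015). Towards resistance sparsifiers. *RANDOM*.
- R. Dwivedi and L. Mackey (2022). Generalized kernel thinning. *ICLR*.
- E. Ercan (2026). Vector balancing in convex order. arXiv:2609.38228.
- O. Friedland (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.
- A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian and Y. Zhao (2025). Eulerian graph sparsification by effective resistance decomposition. *SODA*.
- P. Kacham and D. Woodruff (2020). Optimal deterministic coresets for ridge regression. *AISTATS*.
- Z. Karnin and E. Liberty (2019). Discrepancy, coresets, and sketches in machine learning. *COLT*.
- V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
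- L. C. Lau, R. Wang and H. Zhou (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
- L. C. Lau and H. Zhou (2021). A local search framework for experimental design. *SODA*.
- A. Levy, H. Ramadas and T. Rothvoss (2017). Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*.
- S. Lovett and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*
- S. McCurdy (2018). Ridge regression and provable deterministic ridge leverage score sampling. arXiv:1803.06010.
- V. Reis and T. Rothvoss (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

## 5 Proofs

### 5.1 Brief Review

A positive semidefinite quadratic form $Q$ has at most $\operatorname{tr}Q/\theta$ eigenvalues above $\theta>0$. Hence $Q(\mathbf g)\le\theta\|\mathbf g\|^2$ on a subspace of codimension at most $\operatorname{tr}Q/\theta$.

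If $\|\mathbf E\|\le\frac12$, then $\widetilde{\mathbf G}$ and $\mathbf G$ have the same range. The identity $(\mathbf I+\mathbf E)^{-1}=\mathbf I-\mathbf E+\mathbf E^2(\mathbf I+\mathbf E)^{-1}$ then gives
$$|\mathbf c^T(\widetilde{\mathbf G}^+-\mathbf G^+)\mathbf y|\le|\mathbf c^T\mathbf G^+\boldsymbol\Delta\mathbf G^+\mathbf y|+2\|\mathbf E\|^2\|\mathbf c\|_{\mathbf G^+}\|\mathbf y\|_{\mathbf G^+}.\tag{6}$$

We also use three standard facts from probability.

- If $\mathbf g$ is uniform on the unit sphere of a $p$-dimensional subspace, then $\mathbb E\,e^{\langle\mathbf z,\mathbf g\rangle}\le e^{\|\mathbf z\|^2/(2p)}$.
- The quantity $\|X\|_{\psi_2}=\inf\{\sigma>0:\mathbb E\,e^{X^2/\sigma^2}\le2\}$ is a norm, and $\Pr[|X|>\theta\|X\|_{\psi_2}]\le2e^{-\theta^2}$.
- (Vapnik–Chervonenkis.) For a distribution on a finite set and a class of VC dimension $V\ge1$, some multiset of $O(V)$ points approximates the probability of every set in the class within $1/32$.

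### 5.2 The Balancing Step

**Lemma 1.** *Let $D\ge1$ and $N\ge\max\{80,D\}$. Suppose $\mathbf M=\sum_{j=1}^N\mathbf v_j\mathbf v_j^T\preceq2\mathbf I$ and $\operatorname{tr}\mathbf M\le D$. Let $H\subseteq\mathbb R^N$ be a subspace of codimension at most $N/4$. Let finitely many $\mathbf p_t\in\mathbb R^N$ and $\beta_t\ge1$ be given, with $\sum_te^{-\beta_t^2}\le N$. In deterministic polynomial time one can find $\mathbf s\in H\cap[-1,1]^N$, with at least $N/20$ entries equal to $\pm1$, such that*
$$\Big\|\sum_js_j\mathbf v_j\mathbf v_j^T\Big\|\le1921\sqrt{D/N},\qquad|\langle\mathbf p_t,\mathbf s\rangle|\le30\beta_t\|\mathbf p_t\|\quad\text{for all }t.$$
*A randomized version replaces the last conclusion by $\|\langle\mathbf p,\mathbf s\rangle\|_{\psi_2}=O(\|\mathbf p\|)$ for every fixed $\mathbf p$.*

*Proof.* We may assume $\|\mathbf p_t\|=1$. Since $\|\mathbf s\|\le\sqrt N$, we may discard each $t$ with $\beta_t>\sqrt N$. Put
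$$\mathbf F(\mathbf s)=\sum_js_j\mathbf v_j\mathbf v_j^T,\qquad u_0=\sqrt{D/N},\qquad\alpha=\frac1{40N},\qquad\delta=\frac{960u_0\alpha^2}N,\qquad u_i=u_0+i\delta.$$

**The walk.** Start at $\mathbf s=0$. Each step chooses a unit vector $\mathbf g\in H$ that is orthogonal to $\mathbf s$ and vanishes wherever $|s_j|=1$. It moves to $\mathbf s+h\mathbf g$, where $h\le\alpha$ is as large as the cube permits. The walk stops when at least $N/20$ entries equal $\pm1$.

A full step increases $\|\mathbf s\|^2$ by $\alpha^2$, and a shortened step fixes a new coordinate. There are therefore at most $N/\alpha^2+N\le2N/\alpha^2$ steps.

After $i$ steps we maintain, for both signs,
$$u_i\mathbf I\mp\mathbf F(\mathbf s)\succ0,\qquad\operatorname{tr}\big(\mathbf M(u_i\mathbf I\mp\mathbf F(\mathbf s))^{-1}\big)\le Nu_0,\tag{7}$$
and
$$\Psi_i(\mathbf s):=\sum_te^{-\beta_t^2(1+12i\alpha^2/N)}\cosh(\beta_t\langle\mathbf p_t,\mathbf s\rangle)\le N.\tag{8}$$
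Both hold initially. Call $t$ *frozen* if $|\langle\mathbf p_t,\mathbf s\rangle|\ge29\beta_t$. A frozen index contributes at least $\frac12e^{(29-25)\beta_t^2}>20$ to Eqn. 8, so at most $N/20$ indices are frozen.

**The allowed directions.** Let $\mathbf R_\pm=(u_{i+1}\mathbf I\mp\mathbf F(\mathbf s))^{-1}$. Comparing eigenvalues gives $(u_i\mathbf I\mp\mathbf F(\mathbf s))^{-1}-\mathbf R_\pm\succeq\delta\mathbf R_\pm^2$. Hence
$$\sum_j\mathbf v_j^T\mathbf R_\pm\mathbf v_j=\operatorname{tr}(\mathbf M\mathbf R_\pm)\le Nu_0-\delta\operatorname{tr}(\mathbf M\mathbf R_\pm^2).\tag{9}$$
Let $I$ be the set of $j$ with $\mathbf v_j^T\mathbf R_\pm\mathbf v_j\le20u_0$ for both signs. By Eqn. 9, it omits at most $N/10$ indices. Impose the following linear conditions on $\mathbf g$.

| Condition | Codimension at most |
|---|---|
| $\mathbf g\in H$ | $N/4$ |
| $\mathbf g$ is supported on $I$ | $N/10$ |
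| $g_j=0$ wherever $s_j=\pm1$ | $N/20$ |
| $\mathbf g\perp\mathbf p_t$ for frozen $t$ | $N/20$ |
| $\mathbf g\perp\mathbf s$, $\ \mathbf g\perp\nabla\Psi_{i+1}(\mathbf s)$, $\ \operatorname{tr}(\mathbf M\mathbf R_\pm\mathbf F(\mathbf g)\mathbf R_\pm)=0$ | $4\le N/20$ |

These leave dimension at least $N/2$. Let $\psi_t$ be the $t$-th term of $\Psi_{i+1}(\mathbf s)$. On $\mathbb R^I$, define three positive semidefinite forms,
$$Q_\pm(\mathbf g)=\|\mathbf R_\pm^{1/2}\mathbf F(\mathbf g)\mathbf R_\pm\mathbf M^{1/2}\|_F^2,\qquad Q_0(\mathbf g)=\sum_t\psi_t\beta_t^2\langle\mathbf p_t,\mathbf g\rangle^2.$$
Their traces satisfy $\operatorname{tr}Q_0\le\sum_t\psi_t\beta_t^2$ and
$$\operatorname{tr}Q_\pm=\sum_{j\in I}(\mathbf v_j^T\mathbf R_\pm\mathbf v_j)(\mathbf v_j^T\mathbf R_\pm\mathbf M\mathbf R_\pm\mathbf v_j)\le20u_0\operatorname{tr}(\mathbf M\mathbf R_\pm\mathbf M\mathbf R_\pm)\le40u_0\operatorname{tr}(\mathbf M\mathbf R_\pm^2).$$
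At a cost of $N/12$ dimensions each, we enforce $Q(\mathbf g)\le12\|\mathbf g\|^2\operatorname{tr}Q/N$ for all three forms. The remaining subspace $W$ has dimension at least $N/4$. Take any unit vector $\mathbf g\in W$.

**The spectral invariant.** Fix a sign, write $\mathbf R=\mathbf R_\pm$, and let $\mathbf B=\pm h\mathbf R^{1/2}\mathbf F(\mathbf g)\mathbf R^{1/2}$. Then
$$\|\mathbf B\|\le20u_0\alpha\|\mathbf g\|_1\le20\alpha\sqrt D\le\tfrac12.$$
So the new barrier matrix is positive definite. Its inverse is
$$\mathbf R^{1/2}(\mathbf I-\mathbf B)^{-1}\mathbf R^{1/2}\preceq\mathbf R^{1/2}(\mathbf I+\mathbf B+2\mathbf B^2)\mathbf R^{1/2}.$$
Take the trace against $\mathbf M$. The linear term vanishes, and the quadratic term is $2h^2Q_\pm(\mathbf g)\le\delta\operatorname{tr}(\mathbf M\mathbf R^2)$. Eqn. 9 now gives Eqn. 7 at step $i+1$.

**The query invariant.** For $|x|\le1$ we have $\cosh(a+x)\le\cosh a+x\sinh a+x^2\cosh a$. Since $\alpha\beta_t\le1$ and the linear terms sum to zero,
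$$\Psi_{i+1}(\mathbf s+h\mathbf g)\le\sum_t\psi_t+\alpha^2Q_0(\mathbf g)\le\sum_t\psi_t\Big(1+\frac{12\alpha^2\beta_t^2}N\Big)\le\Psi_i(\mathbf s).$$

At the end of the walk $u_i\le1921u_0$, which proves the spectral bound. A frozen inner product never changes, so $|\langle\mathbf p_t,\mathbf s\rangle|\le29\beta_t+\alpha\le30\beta_t$.

**The randomized version.** Use no vectors $\mathbf p_t$, and draw each direction $\mathbf g_i$ uniformly from the unit sphere of the current $W$. Set $\mathbf g_i=0$ after the walk stops. For a unit vector $\mathbf p$, conditioning step by step gives
$$\mathbb E\exp\Big(\theta\alpha\sum_i\langle\mathbf p,\mathbf g_i\rangle\Big)\le\exp\Big(\frac{2N}{\alpha^2}\cdot\frac{\theta^2\alpha^2}{2(N/4)}\Big)=e^{4\theta^2}\quad\text{for all real }\theta.$$
At most $N$ steps are shortened, so $\|\mathbf s-\alpha\sum_i\mathbf g_i\|\le N\alpha<1$. Hence $\|\langle\mathbf p,\mathbf s\rangle\|_{\psi_2}=O(1)$. ∎

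The next lemma is the source of the rate $D/N$.

**Lemma 2.** *Let $\mathbf B_1,\dots,\mathbf B_N$ be matrices with $\sum_j\|\mathbf B_j\|_F\le D$. On a subspace of codimension at most $N/10$, the map $\mathbf s\mapsto\sum_js_j\mathbf B_j$, from the Euclidean to the Frobenius norm, has operator norm at most $20D/N$ and squared Hilbert–Schmidt norm at most $20D^2/N$.*

*Proof.* Set $s_j=0$ for the at most $N/20$ indices with $\|\mathbf B_j\|_F>20D/N$. The Gram matrix of the other $\mathbf B_j$ has trace at most $20D^2/N$. It therefore has at most $N/20$ eigenvalues above $(20D/N)^2$. Require $\mathbf s$ to be orthogonal to their eigenvectors. ∎

### 5.3 Proof of Theorems 1 and 2

Each round of Algorithm 1 multiplies $N$ by at most $39/40$, and every round has $N>m$. Summing over rounds,
$$\sum1/N=O(1/m),\qquad\sum1/\sqrt N=O(1/\sqrt m).\tag{10}$$

In each round, apply Lemma 1 to the vectors $\sqrt{w_j}\,\mathbf v_j$. Its hypotheses hold for the following reasons.

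- The equation in Step 5 keeps $\sum_jw_j\tau_j\le D$.
- By Eqn. 10, the spectral errors of the earlier rounds total $O(\sqrt{D/m})\le1$. Thus $\sum_jw_j\mathbf v_j\mathbf v_j^T\preceq2\mathbf I$.
- The space $H$ is the subspace of Lemma 2 for $\mathbf B_j=w_j\mathbf v_j\mathbf v_j^T$, cut by one equation. We may add the equation $\sum_js_jw_j\mathbf a_j^T\mathbf Z_0\mathbf a_j=0$. The codimension is at most $N/10+2\le N/4$.

The round adds $\sum_js_j\mathbf B_j$ to $\mathbf E$, so Eqn. 10 proves Eqn. 2.

For a query $\mathbf Z$, the round changes $\langle\mathbf Z,\boldsymbol\Delta\rangle$ by
$$\Big\langle\mathbf G^{1/2}\mathbf Z\mathbf G^{1/2},\sum_js_j\mathbf B_j\Big\rangle.$$
By Lemma 2, this linear functional of $\mathbf s\in H$ equals $\langle\mathbf p,\mathbf s\rangle$ for some $\mathbf p\in H$ with $\|\mathbf p\|\le20(D/N)|\mathbf Z|_{\mathbf G}$.

For Theorem 1, take every $\beta_t=\sqrt{\log(e+T/m)}$. Then $\sum_te^{-\beta_t^2}\le m\le N$. The change in query $t$ is at most $600\beta_t(D/N)|\mathbf Z_t|_{\mathbf G}$, and Eqn. 10 gives Eqn. 3.

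For Theorem 2, note that for each integer $l\ge0$ at most one round has $m(40/39)^l<N\le m(40/39)^{l+1}$. Let $X_l$ be the change in the query during that round, or zero if there is no such round. Negating $\mathbf s$ does not affect $|X_l|$. Conditioning on the start of the round gives
$$\|X_l\|_{\psi_2}=O\big((39/40)^l(D/m)|\mathbf Z|_{\mathbf G}\big).$$
The triangle inequality finishes the proof. ∎

### 5.4 Proof of Theorem 3

#### 5.4.1 Upper bounds

The conic Carathéodory theorem preserves $T$ forms exactly with $T$ columns. It preserves $\mathbf A\mathbf A^T$ exactly with $r(r+1)/2$ columns. The other upper bounds follow from Theorems 1 and 2.

#### 5.4.2 One block

By rescaling the matrix, we may assume $\lambda\le1$. A *block of order $b$* has the $b^2$ columns $(\mathbf e_i,\mathbf e_j)\in\mathbb R^{2b}$. Given weights, let $\Omega_{ij}=w_{ij}-1$. For $\mathbf u,\mathbf v\in\{\pm1\}^b$ and $\mathbf z_\pm=(\mathbf u,\pm\mathbf v)$,
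$$\mathbf z_+^T\boldsymbol\Delta\mathbf z_+-\mathbf z_-^T\boldsymbol\Delta\mathbf z_-=4\mathbf u^T\boldsymbol\Omega\mathbf v,\qquad\mathbf z_+^T\mathbf G\mathbf z_++\mathbf z_-^T\mathbf G\mathbf z_-=4b^2+4\lambda b\le8b^2.$$
Accuracy at both vectors therefore implies
$$|\mathbf u^T\boldsymbol\Omega\mathbf v|\le2\epsilon b^2.\tag{11}$$

For uniform signs, $\mathbf u^T\boldsymbol\Omega\mathbf v$ has second moment $\|\boldsymbol\Omega\|_F^2$ and fourth moment at most $9\|\boldsymbol\Omega\|_F^4$. The Paley–Zygmund inequality gives
$$\Pr\big[|\mathbf u^T\boldsymbol\Omega\mathbf v|\ge\tfrac12\|\boldsymbol\Omega\|_F\big]\ge\tfrac1{16}.\tag{12}$$
We now use the small-ball method of Koltchinskii and Mendelson (2015). The events in Eqn. 12 are unions of two halfspaces in the variable $\mathbf u\mathbf v^T$, so their class has VC dimension $O(b^2)$. Hence there are an absolute constant $\kappa_0$ and a multiset $\mathcal F$ of at most $\kappa_0b^2$ pairs on which each event has frequency at least $1/32$. Consequently,
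$$\frac1{|\mathcal F|}\sum_{(\mathbf u,\mathbf v)\in\mathcal F}|\mathbf u^T\boldsymbol\Omega\mathbf v|\ge\frac{\|\boldsymbol\Omega\|_F}{64}\quad\text{for every matrix }\boldsymbol\Omega.\tag{13}$$

Let $1\le\ell\le b$, and split the $b$ row indices into $\ell$ groups of size at most $2b/\ell$. For each pair in $\mathcal F$, list all vectors $(\mathbf u',\pm\mathbf v)$ in which $\mathbf u'$ is obtained by negating $\mathbf u$ on some of the groups. The list has at most $2^{\ell+1}\kappa_0b^2$ vectors.

Suppose at least half of the weights vanish. Let $\boldsymbol\Omega_g$ retain the rows in group $g$ and be zero elsewhere. Let $n_g\le2b^2/\ell$ count the zero weights in those rows. Then
$$\sum_g\|\boldsymbol\Omega_g\|_F\ge\sum_g\sqrt{n_g}\ge\frac{b^2/2}{\sqrt{2b^2/\ell}}\ge\frac{b\sqrt\ell}3.$$
By Eqn. 13, some pair in $\mathcal F$ has $\sum_g|\mathbf u^T\boldsymbol\Omega_g\mathbf v|\ge b\sqrt\ell/192$. This sum equals $\mathbf u'^T\boldsymbol\Omega\mathbf v$ for a listed $\mathbf u'$, which contradicts Eqn. 11 if $\sqrt\ell\ge400\epsilon b$. Under that condition, more than $b^2/2$ columns must be kept.

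#### 5.4.3 Choice of parameters

Let $m_*$ be the minimum in Eqn. 4. Let $c>0$ be a small absolute constant, and put $b=\lfloor cm_*/r\rfloor$.

If $b=0$, take $\min\{T,r\}\ge cm_*$ orthonormal columns and list the columns themselves. All must be kept, because $\epsilon(1+\lambda)<1$.

Otherwise $1\le b\le cr$. Take a direct sum of $\lfloor r/(2b)\rfloor\ge r/(4b)$ blocks, with $\ell=\lceil(400\epsilon b)^2\rceil$. Since $b\le c/\epsilon^2$, we have $\ell\le b$ for small $c$.

Put $\xi=\epsilon T/r$. Since $\epsilon b\le c\sqrt{\log(e+\xi)}$, we have $2^\ell\le2\sqrt{e+\xi}$. The total number of listed vectors is at most
$$2^\ell\kappa_0rb\le2c\kappa_0T\sqrt{e+\xi}\,\min\Big\{1,\frac{\sqrt{\log(e+\xi)}}\xi\Big\}\le6c\kappa_0T\le T.$$
The number of columns required is at least $rb/8\ge cm_*/16$.

#### 5.4.4 Random subsets

Let $b=\lfloor\min\{r/2,1/(6\epsilon)\}\rfloor$. If $b=0$, then $\min\{r/\epsilon,r^2\}\le6r$, and $r$ orthonormal columns give the bound.

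Otherwise take $\lfloor r/(2b)\rfloor$ blocks. A subset of at most $rb/16$ columns omits at least half the columns in at least half the blocks. In each such block,
$$\tfrac12\|\boldsymbol\Omega\|_F\ge b/\sqrt8>2\epsilon b^2.$$
Choose a block, a pair $(\mathbf u,\mathbf v)$ and a sign uniformly. By Eqns. 11 and 12, the subset is inaccurate at the resulting vector with probability at least $\frac12\cdot\frac1{16}\cdot\frac12>0.01$. By averaging, every distribution over such subsets fails at some fixed vector with probability above $0.01$. ∎

### 5.5 Proof of Theorem 4

For (a), recall that $J_{\mathbf A}(\mathbf y)=\lambda\mathbf y^T\mathbf G^{-1}\mathbf y$ and $\hat{\mathbf y}_{\mathbf A}=\mathbf y-\lambda\mathbf G^{-1}\mathbf y$. For each pair, use the queries $\mathbf G^{-1}\mathbf y\mathbf y^T\mathbf G^{-1}$ and $\mathbf G^{-1}\mathbf c\mathbf y^T\mathbf G^{-1}$. Their sizes are $\|\mathbf y\|^2_{\mathbf G^{-1}}$ and $\|\mathbf c\|_{\mathbf G^{-1}}\|\mathbf y\|_{\mathbf G^{-1}}$. Both conclusions follow from Eqns. 2, 3 and 6, together with $\|\mathbf c\|_{\mathbf G^{-1}}\le\|\mathbf c\|/\sqrt\lambda$.

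For (b), the top $k$ eigenvalues of $\mathbf A\mathbf A^T$ contribute at most $k$ to $\sum_j\tau_j$, and so do the others. Thus $D\le2k$. We use the head and tail decomposition of Cohen et al. (2017), which also underlies Theorem 3 of McCurdy (2018).

Let $\mathbf P$ project onto the eigenvectors of $\mathbf A\mathbf A^T$ with eigenvalue at least $\lambda$. Put $\mathbf Q=\mathbf I-\mathbf P$, $\mathbf Y=\mathbf I-\mathbf X$, and $\phi=\|\mathbf Y\mathbf A\|_F^2\ge k\lambda$. Impose $\langle\mathbf Q,\boldsymbol\Delta\rangle=0$, an equation that does not depend on $\mathbf X$. The error in the projection cost is then $\langle\mathbf Y-\mathbf Q,\boldsymbol\Delta\rangle$, where
$$\mathbf Y-\mathbf Q=\mathbf P\mathbf Y\mathbf P+\mathbf P\mathbf Y\mathbf Q+\mathbf Q\mathbf Y\mathbf P-\mathbf Q\mathbf X\mathbf Q.$$
Since $\mathbf P\mathbf G\mathbf P\preceq2\mathbf A\mathbf A^T$, we have $\|\mathbf G^{1/2}\mathbf P\mathbf Y\|_F^2\le2\phi$. Also $\|\mathbf G^{1/2}\mathbf Q\|^2\le2\lambda$. The head term therefore has size at most $2\phi$, each cross term at most $2\sqrt{\phi\lambda}$, and the tail term at most $2\lambda\sqrt k$. Hence $|\mathbf Y-\mathbf Q|_{\mathbf G}\le8\phi$, and Theorem 1 applies.

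The randomized statements follow by using Theorem 2 on the same queries. ∎

### 5.6 Proof of Theorem 5

We first express all pairwise differences through a few vectors of small total squared norm.

**Lemma 3.** *For any metric $\rho$ on $q$ points, one can construct in polynomial time a multigraph on those points, with edge lengths $c_e>0$, that has two properties. Any two points $a,b$ are joined by a path of total length at most $\rho(a,b)$, and*
$$\sum_{e=\{u,v\}}\big(\rho(u,v)/c_e\big)^2=O(q).$$

*Proof.* **One scale.** Let $\Gamma$ be an unweighted graph on $\nu$ vertices. We find a multiset of its edges, with lengths satisfying $\sum c_e^{-2}\le7\nu$, in which any two neighbors in $\Gamma$ are at distance at most $14$. We use ball growing, as in Awerbuch and Peleg (1990).

Choose a vertex, and let $B_i$ be the ball of radius $i$ around it in the current graph. Let $R\ge1$ be minimal with $|B_R|\le2|B_{R-1}|$. Then
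$$|B_i|\le2^{i-R+1}|B_{R-1}|\quad\text{for all }i\le R.$$
Take a breadth-first tree of $B_R$, and give each edge between depths $i-1$ and $i$ the length $2^{-(R-i)/4}$. Every vertex of the tree is within $(1-2^{-1/4})^{-1}<7$ of the root. Moreover,
$$\sum_ec_e^{-2}\le\sum_{i\le R}|B_i|\,2^{(R-i)/2}\le\frac{2|B_{R-1}|}{1-2^{-1/2}}\le7|B_{R-1}|.$$
Delete $B_{R-1}$ and repeat. The deleted sets are disjoint, which gives the bound $7\nu$. When an edge of $\Gamma$ first loses an endpoint, both of its endpoints lie in the current tree. This gives the distance bound.

**All scales.** Construct nested sets $X_i$ for $i\in\mathbb Z$. When $2^i$ is at most the smallest distance, $X_i$ contains all points. Thereafter $X_{i+1}$ is a maximal subset of $X_i$ whose pairwise distances are at least $2^{i+1}$.

Let $\Gamma_i$ join the points of $X_i$ at distance at most $5\cdot2^i$, and let $\nu_i$ count its non-isolated vertices. A minimal edge cover partitions these vertices into stars with at least two vertices each. A star has diameter at most $10\cdot2^i$, so it contains at most one point of $X_{i+4}$. Therefore
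$$\nu_i\le2(|X_i|-|X_{i+4}|),\qquad\sum_i\nu_i\le8q.$$
Apply the one-scale construction to the non-isolated part of each $\Gamma_i$, and multiply its lengths by $2^i$. The union satisfies $\sum(\rho(u,v)/c_e)^2\le25\cdot7\cdot8q$. Scales without edges can be skipped, so the construction takes polynomial time.

Given $a\ne b$, choose $l$ with $2^{l-1}<\rho(a,b)\le2^l$. There are points $a_i\in X_i$, equal to $a$ for small $i$, with $\rho(a_i,a_{i+1})<2^{i+1}$. Thus $a_i$ and $a_{i+1}$ are equal or adjacent in $\Gamma_i$, and $\rho(a,a_l)<2^{l+1}$. Define $b_i$ in the same way. Then $\rho(a_l,b_l)\le5\cdot2^l$, so $a_l$ and $b_l$ are equal or adjacent in $\Gamma_l$. This yields a path from $a$ to $b$ of length at most
$$14\Big(2^l+2\sum_{i<l}2^i\Big)=42\cdot2^l<84\rho(a,b).$$
Divide all lengths by $84$. ∎

To prove Theorem 5, put $\mathbf z_a=\mathbf G^+\mathbf y_a$. Apply Lemma 3 to the distinct $\mathbf z_a$ with the metric
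$$\rho(a,b)=\|\mathbf z_a-\mathbf z_b\|_{\mathbf G}=\|\mathbf y_a-\mathbf y_b\|_{\mathbf G^+}.$$
Orient each edge $e=(u,v)$ and let $\mathbf x_e=(\mathbf z_u-\mathbf z_v)/c_e$. Let $\mathbf b_j$ be the vector with entries $\langle\mathbf x_e,\mathbf a_j\rangle$, indexed by the edges. Then
$$\sum_j\|\mathbf b_j\|^2\le\sum_e\|\mathbf x_e\|_{\mathbf G}^2\le D',\qquad D'=O(q).$$

Run Algorithm 1 with a different space $H$. Take the subspace of Lemma 2 for the matrices $w_j\mathbf b_j\mathbf b_j^T$, and add the two equations that preserve $\sum_jw_j\tau_j$ and $\sum_jw_j\|\mathbf b_j\|^2$. The proof of Eqn. 2 is unchanged.

A round changes $\mathbf x_e^T\boldsymbol\Delta\mathbf x_f$ by the $(e,f)$ entry of $\sum_js_jw_j\mathbf b_j\mathbf b_j^T$. Write this entry as $\langle\mathbf p_{ef},\mathbf s\rangle$ with $\mathbf p_{ef}\in H$. The two bounds of Lemma 2 give
$$\|\mathbf p_{ef}\|\le20D'/N,\qquad\sum_{e,f}\|\mathbf p_{ef}\|^2\le20D'^2/N.$$
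For nonzero $\mathbf p_{ef}$, set $\beta_{ef}=20D'/(N\|\mathbf p_{ef}\|)\ge1$. Then $\sum e^{-\beta_{ef}^2}\le\sum\beta_{ef}^{-2}\le N/20$. Lemma 1 bounds every change by $600D'/N$. By Eqn. 10, the output satisfies $|\mathbf x_e^T\boldsymbol\Delta\mathbf x_f|=O(q/m)$ for all $e,f$.

Along the path from Lemma 3, we have $\mathbf z_a-\mathbf z_b=\sum\pm c_e\mathbf x_e$ with $\sum c_e\le\rho(a,b)$. Therefore
$$|(\mathbf z_a-\mathbf z_b)^T\boldsymbol\Delta(\mathbf z_a-\mathbf z_b)|\le O(q/m)\,\rho(a,b)^2.$$
By Eqns. 2 and 6, the relative error in the theorem is $O((q+D)/m)$. Take $m=\lceil\kappa(D+q)/\epsilon\rceil$. ∎

### 5.7 Proof of Theorem 6

In this proof $D=D_\mu$. Set $\kappa_1=2(600+2\cdot1921^2)$. We maintain a fractional vector $\mathbf x$ and a parameter $\lambda'\ge\lambda$, initially equal to $\lambda$. We show that $\mathbf Y_0=\mathbf K_{\mathbf x}+\lambda'\mathbf I$ stays positive definite and that no value $\mathbf y_t^T\mathbf Y_0^{-1}\mathbf y_t$ increases from round to round.

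Let $N$ be the number of non-integral entries of $\mathbf x$. While $N>80\kappa_1DL$, put $\eta=\kappa_1DL/N<1$ and perform the following two steps.

**Inflate.** Let $h_j=\min\{x_j,1-x_j\}$ and $\mathbf x'=\mathbf x+\eta\mathbf h$, and increase $\lambda'$ by $\eta\mu$. The set of non-integral entries is unchanged, and $h'_j:=\min\{x'_j,1-x'_j\}\le2h_j$. Let $\mathbf Y=\mathbf K_{\mathbf x'}+\lambda'\mathbf I$ with the new $\lambda'$, and let $\mathbf G'=\mathbf K_{\mathbf h'}+\mu\mathbf I$. Then
$$\mathbf Y\succeq\mathbf G',\qquad\mathbf Y-\mathbf Y_0\succeq\tfrac\eta2\mathbf G'.$$
With $\mathbf z_t=\mathbf Y^{-1}\mathbf y_t$, we obtain
$$\mathbf y_t^T\mathbf Y_0^{-1}\mathbf y_t\ge2\mathbf z_t^T\mathbf y_t-\mathbf z_t^T\mathbf Y_0\mathbf z_t\ge\mathbf y_t^T\mathbf Y^{-1}\mathbf y_t+\tfrac\eta2\|\mathbf z_t\|_{\mathbf G'}^2.\tag{14}$$

**Balance.** For the non-integral entries, let $\mathbf v_j=\sqrt{h'_j}\,\mathbf G'^{+/2}\mathbf a_j$. Their outer products sum to at most $\mathbf I$. The trace of that sum is at most $D$, because $\mathbf K_{\mathbf h'}\preceq\mathbf A\mathbf A^T$.

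Apply Lemmas 1 and 2 as in Section 5.3, with the queries $\mathbf z_t\mathbf z_t^T$, the values $\beta_t=L$, and the equation $\sum_jh'_js_j=0$. This is allowed because $Te^{-L^2}\le D\le N$. The matrix $\boldsymbol\Delta'=\sum_js_jh'_j\mathbf a_j\mathbf a_j^T$ then satisfies
$$\boldsymbol\Delta'=\mathbf G'^{1/2}\mathbf E'\mathbf G'^{1/2},\qquad\|\mathbf E'\|\le\gamma:=1921\sqrt{D/N}\le\tfrac12,\qquad|\mathbf z_t^T\boldsymbol\Delta'\mathbf z_t|\le\frac{600DL}N\|\mathbf z_t\|^2_{\mathbf G'}.$$
In particular, $\mathbf Y+\boldsymbol\Delta'\succeq\mathbf Y/2\succeq\mathbf G'/2$, and $\mathbf Y+\boldsymbol\Delta'$ is invertible. Hence
$$\begin{aligned}\mathbf y_t^T(\mathbf Y+\boldsymbol\Delta')^{-1}\mathbf y_t&=\mathbf y_t^T\mathbf Y^{-1}\mathbf y_t-\mathbf z_t^T\boldsymbol\Delta'\mathbf z_t+\mathbf z_t^T\boldsymbol\Delta'(\mathbf Y+\boldsymbol\Delta')^{-1}\boldsymbol\Delta'\mathbf z_t\\&\le\mathbf y_t^T\mathbf Y^{-1}\mathbf y_t+\Big(\frac{600DL}N+2\gamma^2\Big)\|\mathbf z_t\|_{\mathbf G'}^2\\&\le\mathbf y_t^T\mathbf Y_0^{-1}\mathbf y_t.\end{aligned}$$
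The last step uses Eqn. 14 and the choice of $\kappa_1$.

Replace $x_j$ by $x'_j+h'_js_j\in[0,1]$. All the bounds hold for both $\mathbf s$ and $-\mathbf s$. Each entry with $|s_j|=1$ becomes integral for at least one of the two signs, so we can make at least $N/40$ entries integral.

**Count.** The values of $N$ decrease by a factor of at least $40/39$ per round, so $\sum\eta\le\frac12$. Thus $\lambda'\le\lambda+\mu$, and the mass of $\mathbf x$ never exceeds $e^{1/2}m\le2m$. A round increases the mass by
$$\eta\sum_jh_j\le\kappa_1DL\min\{1,2m/N\}.$$
Since $N\ge D$ in every round, these increases total $O(DL\log(e+m/D))$. At the end, round the remaining $O(DL)$ non-integral entries up to one and raise $\lambda'$ to $\lambda+\mu$. Neither operation increases any of the $T$ values. This proves Eqn. 5 and the size bound.

For the last statement, start from $\mathbf x/(1+\epsilon)$. This multiplies each right-hand side of Eqn. 5 by at most $1+\epsilon$ and frees a budget of at least $\epsilon m/2$. The assumption on $m$ makes the overhead $O(rL\log(e+m/r))$ smaller than this. ∎

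### 5.8 Proof of Theorem 7

For the upper bound, apply Theorem 5 with $\lambda=0$, $q=n$, $\mathbf y_a=\mathbf e_a$ and $D\le n$.

For the lower bound, recall that every resistance in the complete graph is $2/n$. Let $\mathbf L$ be the Laplacian of a valid subgraph, and let $\mathbf R$ be its matrix of resistances. Then
$$\tfrac n2\mathbf R=\mathbf 1\mathbf 1^T-\mathbf I+\boldsymbol\Xi,\qquad|\Xi_{ab}|\le\epsilon.$$
For vectors $\mathbf x,\mathbf y$ orthogonal to $\mathbf 1$, we have $\mathbf x^T\mathbf R\mathbf y=-2\mathbf x^T\mathbf L^+\mathbf y$.

Suppose vertex $a$ has a non-neighbor $c\ne a$. Write $\mathbf y=\mathbf L\mathbf e_a/L_{aa}=\mathbf e_a-\sum_b\pi_b\mathbf e_b$, where $\pi$ is a probability vector on the neighbors of $a$. For a neighbor $b$, take $\mathbf x=\mathbf e_b-\mathbf e_c$. Then $\mathbf x^T\mathbf L^+\mathbf y=\mathbf x^T\mathbf e_a/L_{aa}=0$. Therefore
$$0=\tfrac n2\mathbf x^T\mathbf R\mathbf y=\pi_b+\mathbf x^T\boldsymbol\Xi\mathbf y,$$
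and so $\pi_b\le\epsilon\|\mathbf x\|_1\|\mathbf y\|_1=4\epsilon$. Thus $a$ has at least $1/(4\epsilon)$ neighbors. Every vertex consequently has degree at least $\min\{n-1,1/(4\epsilon)\}$, which gives the edge count. ∎
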